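# How Many Examples Do Rule-Based Active Classifiers Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

An active classifier may pay to test attributes of an instance before labeling it. Greiner, Grove and Roth proposed writing such a classifier as a priority list with one rule per action, and asked how its learnability depends on that of the rules. We answer the statistical side of this question for $n$ binary attributes and two classes. If the rules come from a class of VC dimension $d$ and total costs are bounded by a constant, then $O(nd\log^2 n/\epsilon^2)$ examples suffice to come within $\epsilon$ of the best such classifier. The standard bound is $O(n^2d/\epsilon^2)$. For every $3\le d\le n$ we construct a rule class for which the new bound is tight in the worst case, including both logarithms. It is also tight for linear threshold rules, where it reads $\Theta(n^2\log^2 n/\epsilon^2)$.

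We then consider classifiers that take the action of largest linear score. These have the same $\Theta(n^2)$ real weights, yet in the worst case they need $\Omega(n^{2.3}/\epsilon^2)$ examples, while $O(n^{2.5}\log^2 n/\epsilon^2)$ suffice. All the bounds concern sample size rather than running time, and the lower bounds hold even for improper learners.

**Keywords:** cost-sensitive classification, feature acquisition, sample complexity, VC dimension, private information retrieval

## 1 Introduction

An *active classifier* decides which attributes of an instance to look at, paying for each one, and eventually announces a label. A mechanic diagnosing an engine works this way, and so does a loan officer deciding which records to request. The quality of such a classifier is its expected total cost: the price of its tests plus the penalty for its mistakes.

The mechanic's strategy can be written down in several ways. One is a decision tree, which may be exponentially large. Another is a checklist with one line per action: measure the compression if certain findings hold, otherwise inspect the plugs if certain others hold, and so on. After each test the mechanic returns to the top of the list. We call this a *priority classifier*. A third way is to score every action from the current findings and take the best one. We call this a *scoring classifier*.

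Greiner, Grove and Roth [GGR02] showed that classifiers making at most $k$ tests can be learned, from a sample whose size is exponential in $k$. In their Section 2.1 they also introduced priority classifiers, with rules drawn from a class $\mathcal E$. They left open how the learnability of these classifiers is related to that of $\mathcal E$. This representation places no limit on the number of tests, so it offers a way to extend their guarantee far beyond constant $k$. We ask how small the sample can then be.

For $n$ attributes and rules of VC dimension $d$, one might hope for a sample size proportional to $nd$. General results on sequential policies multiply this by the length of a run, giving $n^2d$. We show that the worst-case answer, for $3\le d\le n$, is
$$\Theta(nd\log^2 n).$$
The upper bound uses the fact that no test is performed twice. The lower bound stores $\Theta(\log^2 n)$ retrievable bits in each threshold of each rule.

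Scoring classifiers also never repeat a test, so one might expect the same answer for them. Our second construction shows otherwise. With $w=\Theta(n^2)$ weights, linear priority classifiers have VC dimension $\Theta(w\log^2 w)$, whereas linear scoring classifiers have VC dimension $\Omega(w^{1.15})$.

Section 2 defines the model and connects sample size to two combinatorial dimensions. Section 3 explains why counting parameters does not settle the matter. Sections 4 and 5 treat priority and scoring classifiers. Section 6 discusses earlier work and the sources of our techniques, and Section 7 lists what remains open. Propositions are proved where they are stated, and theorems in the appendix.

## 2 Framework

We use the model of [GGR02]. An instance is a vector $x\in\{0,1\}^n$, drawn from a distribution $P$ and labeled by a concept $\varphi(x)\in\{T,F\}$. What the classifier knows about $x$ is a *state* $s\in\{0,1,*\}^n$, where $*$ marks an unknown attribute. A possibly random *blocker* supplies the initial state. Under *empty blocking* that state is $\langle *,\dots,*\rangle$.

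The actions *available* at $s$ are the answers $T$ and $F$ and the tests $i$ with $s_i=*$. An active classifier maps each state to an available action. Test $i$ reveals $x_i$, and an answer ends the process. The resulting sequence of states and actions is a *run*. We order the actions as $T,F,1,\dots,n$.

**Definition 1 (Priority Classifiers)** *Let $\mathcal E$ be a class of Boolean functions of the state. A classifier in $\mathcal P[\mathcal E]$ has a rule $e_g\in\mathcal E$ for each action $g$, and takes the first available action whose rule is true. If there is none, it takes a default action, which answers $F$.*

We regard the default as a separate, last action whose rule is always true.

**Definition 2 (Scoring Classifiers)** *Let $V$ be a vector space of real functions of the state. A classifier in $\mathcal S[V]$ has a score $f_g\in V$ for each action $g$. It takes the available action of largest score, breaking ties in favor of the earlier action.*

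In either case, $N\le n+3$ denotes the number of actions.

Let $z(i)$ be the indicator that $s_i\ne *$, and $o(i)$ the indicator that $s_i=1$. A function of the state is *affine* if it is affine in these $2n$ bits. We write $\mathcal S_{\rm lin}$ for the scoring classifiers with affine scores, and $\mathcal P_{\rm lin}$ for the priority classifiers whose rules have the form $f>0$ with $f$ affine. Both classes have $(n+2)(2n+1)$ real weights.

### 2.1 Measuring the Sample Size

Test $i$ costs $c_i\ge0$, and a wrong answer incurs a penalty. The learner receives independent, completely specified, labeled instances, together with their initial states. It *$\epsilon$-learns* a class $\mathcal A$ if, with probability at least $0.99$, its output has expected total cost at most $\epsilon$ above the minimum over $\mathcal A$. We do not limit its running time, and it may output any active classifier.

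Let $m(\mathcal A,\epsilon)$ be the least sample size that suffices for all concepts, distributions and blockers, and all cost models in which no run costs more than $3$. This last condition only fixes the unit of cost.

**Definition 3 (Dimensions)** *$\mathrm{VC}(\mathcal A)$ is the VC dimension of the maps from instances to answers that members of $\mathcal A$ compute under empty blocking. A* case *is an instance together with an initial state consistent with it. The* run dimension *$\dim(\mathcal A)$ is the largest $m$ for which $\mathcal A$ produces at least $2^m$ different tuples of runs on some list of $m$ cases.*

Clearly $\mathrm{VC}(\mathcal A)\le\dim(\mathcal A)$. We will bound the first from below and the second from above.

**Proposition 4** *Let $0<\epsilon<1/128$.*

*(a) If no run costs more than $W\ge1$, then $O\big((W/\epsilon)^2(\dim(\mathcal A)+\log(2/\delta))\big)$ examples suffice for the empirically cheapest member of $\mathcal A$ to be within $\epsilon$ of optimal with probability $1-\delta$.*

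*(b) If, under empty blocking, $M$ instances are shattered by members of $\mathcal A$ that do not test $x_n$ on them, then $m(\mathcal A,\epsilon)=\Omega(M/\epsilon^2)$.*

**Proof:** (a) The total cost is determined by the run and the label, so the class of cost functions has pseudo-dimension at most $\dim(\mathcal A)$. For $[0,1]$-valued functions of pseudo-dimension $r$, a sample of size $O((r+\log(2/\delta))/\epsilon^2)$ estimates all expectations to within $\epsilon$, with probability $1-\delta$ [LLS01]. Rescale by $W$.

(b) Let $\varphi(x)=T$ exactly when $x_n=1$. Let $c_n$ and both penalties be $1$, and let the other costs have any values summing to at most $\epsilon$. The shattered instances have distinct restrictions to the first $n-1$ attributes. Let $Z$ be the set of these restrictions, and view a distribution on $Z\times\{0,1\}$ as a distribution of instances.

Some member of $\mathcal A$ costs at most the Bayes error plus $\epsilon$. Conversely, any active classifier gives a predictor on $Z$ whose error is at most the classifier's cost: follow the classifier, and guess if it asks for $x_n$. So $\epsilon$-learning $\mathcal A$ learns the class of all Boolean functions on $Z$ to excess error $2\epsilon$. That takes at least $M/(320(2\epsilon)^2)$ examples when the excess error and failure probability are below $1/64$ [AB99, Theorem 5.2]. ∎

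We also use three standard facts.

- A class of VC dimension at most $r$ has at most $(ek/r)^r$ restrictions to $k\ge r$ points (Sauer's lemma).
- As $f$ ranges over an $r$-dimensional vector space, the sets $\{f>0\}$ have VC dimension at most $r$, and so do the sets $\{f\ge0\}$.
- The union of two classes of VC dimensions $r$ and $r'$ has VC dimension at most $r+r'+1$.

## 3 Why Not Just Count the Parameters?

In a feedforward circuit, the behaviors of the gates can be counted one gate at a time, because the inputs of a gate are known once the earlier gates are fixed. An active classifier has no such order. The states shown to rule $g$ may depend on rule $h$, and the states shown to $h$ may depend on $g$. The usual remedy, due to Kearns, Mansour and Ng [KMN99], is to count over every state that could possibly be reached.

**Proposition 5** *If $\mathcal E$ has VC dimension $d\ge1$ and $V$ has dimension $d$, then $\dim(\mathcal P[\mathcal E])$ and $\dim(\mathcal S[V])$ are $O(n^2d)$.*

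**Proof:** At most $m2^n$ states are reachable from $m\ge d$ cases. The runs are determined by the values of the rules on these states, or by the pairwise comparisons of the scores. By Sauer's lemma there are at most $(eNm2^n/d)^{Nd}$ possibilities. This is at least $2^m$ only if $m=O(n^2d)$. ∎

For the linear classes this gives $O(n^3)$. In general sequential problems the extra factor cannot be avoided [JVB+25]. The reason is that a policy can compare one real parameter with $n$ adaptively chosen numbers, and so read $n$ of its bits by binary search.

An active classifier cannot search in this simple way. As soon as a comparison causes test $g$ to be performed, that test is unavailable for the rest of the run. The next two sections determine how much this restriction is worth.

## 4 Learning Priority Classifiers

### 4.1 Each Rule Fires Only Once

To bound the run dimension, we describe the runs on $m$ cases with few bits. We take the cases in random order. On each new case we predict every rule by a vote among classifiers that agree with subsets of the earlier runs.

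On the $t$-th case, the vote for a given rule goes wrong somewhere in the run with probability $O(d/t)$. When it does, we record the step at which that action is taken, or that it is never taken. Since an action occurs at most once, this single record corrects *all* of the vote's errors on the run. Summing $d/t$ contributes one logarithm, and the length of a record contributes another.

**Theorem 6** *If $\mathcal E$ has VC dimension at most $d$, where $d\ge1$, then $\dim(\mathcal P[\mathcal E])=O(nd\log^2 n)$.*

### 4.2 Both Logarithms Are Needed

Suppose that a rule fires when a slowly increasing quantity crosses its threshold. If the increase takes $B$ steps, the firing time reveals one base-$B$ digit of the threshold. To read a later digit, the increase must start from the value of the earlier digits. These cannot be obtained from the same rule, which would then already have fired.

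We therefore store every digit twice. We place the rules on the vertices of a hypercube, and let the two endpoints of an edge in direction $l$ share their $l$-th digit. There is an order of visiting a subcube in which each vertex receives the digits it needs from neighbors visited before it. With $B=2^L$, each threshold then holds $L$ readable digits of $L$ bits each, and a run takes $2^{O(L)}+O(\log n)$ tests.

**Theorem 7** *There is a constant $c>0$ such that the following hold for all large $n$ and all $k$ with $4\log_2 n\le k\le n$.*

*(a) $\mathrm{VC}(\mathcal P_{\rm lin})\ge c\,n^2\log^2 k$.*

*(b) For every $3\le d\le n$, some class $\mathcal E$ of VC dimension at most $d$ has $\mathrm{VC}(\mathcal P[\mathcal E])\ge c\,nd\log^2 k$.*

*In both parts the shattering classifiers make at most $k$ tests under empty blocking, and never test $x_n$.*

Thus the full lower bound already appears with $n^{0.01}$ tests. Combining the two theorems with Proposition 4 gives the sample complexity.

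**Corollary 8** *Let $n$ be large and $0<\epsilon<1/128$. Then $m(\mathcal P_{\rm lin},\epsilon)=\Theta(n^2\log^2 n/\epsilon^2)$. For $3\le d\le n$, the maximum of $m(\mathcal P[\mathcal E],\epsilon)$ over classes of VC dimension at most $d$ is $\Theta(nd\log^2 n/\epsilon^2)$.*

## 5 Learning Scoring Classifiers

### 5.1 A Polynomially Larger Lower Bound

A scoring classifier compares actions with one another. A real number $\theta$ can therefore be stored as the *difference* between two scores. If $\theta$ is the difference for $\Omega(n)$ disjoint pairs of tests, binary search becomes possible again. Each comparison uses up one pair, and a single run reads $\Omega(n)$ bits of $\theta$.

Using separate weights for each number would store only $O(n)$ numbers in $O(n^2)$ weights. We need many more numbers, each recoverable from every pair in a large matching. This is the requirement met by two-server private information retrieval with very short queries. We give such a code over the reals that holds $\Omega(n^{1.3})$ numbers, and show that affine scores can carry out the whole decoding procedure.

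**Theorem 9** *$\mathrm{VC}(\mathcal S_{\rm lin})=\Omega(n^{2.3})$. The shattering classifiers do not test $x_n$ on the shattered instances.*

### 5.2 A Limit on the Gain

The cubic bound of Proposition 5 is still not attained. In the argument of Section 4.1 we can vote on comparisons, and record the endpoints of a maximal matching among the pairs on which the vote fails. If these matchings were large on too many cases, a random set of about $\sqrt n$ actions would contain a failing pair for many cases. But such a set has only about $\sqrt n\,d$ parameters.

**Theorem 10** *If $V$ has dimension $d\ge1$, then $\dim(\mathcal S[V])=O(n^{3/2}d\log^2 n)$.*

Proposition 4 again turns the two theorems into sample sizes.

**Corollary 11** *For large $n$ and $0<\epsilon<1/128$, the quantity $m(\mathcal S_{\rm lin},\epsilon)$ is $\Omega(n^{2.3}/\epsilon^2)$ and $O(n^{2.5}\log^2 n/\epsilon^2)$.*

### 5.3 Summary

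| Class | Standard bound | New lower bound | New upper bound |
|---|---|---|---|
| $\mathcal P[\mathcal E]$, worst $\mathcal E$, $3\le d\le n$ | $n^2d$ | $nd\log^2 n$ | $nd\log^2 n$ |
| $\mathcal P_{\rm lin}$ | $n^3$ | $n^2\log^2 n$ | $n^2\log^2 n$ |
| $\mathcal S_{\rm lin}$ | $n^3$ | $n^{2.3}$ | $n^{2.5}\log^2 n$ |

Table 1: Bounds on $\epsilon^2\,m(\mathcal A,\epsilon)$, up to constant factors

## 6 Related Work

**Active classification:** The model and the priority representation come from [GGR02]. Linear scores have been used for feature acquisition by Dulac-Arnold *et al.* [DDPG11], among others. When tests come in a fixed order, the classifier is a feedforward cascade, and Trapeznikov and Saligrama [TS13] give a bound nearly linear in the number of stages. For classifiers that choose their own order, the best earlier bound we know is the one in Proposition 5.

**Sequential policies and networks:** Joshi *et al.* [JVB+25] show that iterating a rule can multiply its VC dimension by the number of steps. Hanneke, Mehalel and Moran [HMM26] show that intermediate growth rates occur as well. Reading many bits from one weight is a familiar method for proving lower bounds on networks [KS98, BMM98]. Our constructions must do this although each action is used only once.

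Feedforward threshold networks with $w$ weights have worst-case VC dimension $\Theta(w\log w)$ [BH89, Maa94], which both of our linear classes exceed. The closest earlier use of a once-only restriction that we know is by Narasimhan, Parkes and Singer [NPS15]. They state a bound nearly linear in the number of weights for threshold models of influence, in which a node is activated at most once.

**Voting:** Lemma 12 below is a variant of Montasser's leave-one-out bound for bagging [Mon26], and the idea of choosing one worst point from each set comes from that paper. We include a short entropy proof. Altabaa, Lafferty and Montasser [ALM26] use bagging to learn from observed chains of thought. Our learner observes no runs, and we use voting only inside a counting argument. Describing a function by a predictor's mistakes in random order also underlies stochastic sequential covers [WHGS23]; see [WS26] for later results.

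**Codes:** Private information retrieval with short queries was studied by Beimel, Ishai and Malkin [BIM04]. The code in Lemma 14 multiplies a character by a polynomial in an inner product, in the spirit of Dvir and Gopi [DG16]. Its vectors and its count of monomials follow Raigorodskii's version [Rai00] of the Frankl–Wilson method [FW81]. The sampling step in Theorem 10 is the one Katz and Trevisan [KT00] used for locally decodable codes. What we add is the connection between these codes and the capacity of sequential classifiers.

## 7 Conclusions and Future Work

A finite VC dimension for the rules gives priority classifiers a sample bound nearly linear in the number of rules, however many tests they perform. The worst-case overhead is $\Theta(\log^2 n)$. Choosing actions by linear scores uses the same number of weights as choosing them by linear rules, but needs polynomially more data in the worst case.

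Three questions remain. First, we have not determined the exponent for $\mathcal S_{\rm lin}$, which lies between $2.3$ and $2.5$. Second, our lower bounds use precise weights. This is necessary, since weights of $p$ bits give only $2^{O(n^2p)}$ classifiers, and it would be useful to know the right bounds under a margin condition. Third, our upper bounds say nothing about the time needed to find the empirically cheapest classifier, so the computational side of the question in [GGR02] is not addressed here.

## A Proofs

Theorems 6 and 10 use the following two lemmas.

**Lemma 12** *Let $\mathcal H$ have VC dimension at most $r$, where $r\ge1$. Let $(B_j)_{j\in J}$ be a finite family of sets of labeled points. For each $I\subseteq J$, let $h_I\in\mathcal H$ be consistent with every $B_j$ with $j\in I$. Call $j$* bad *if some one point of $B_j$ is mislabeled by $h_I$ for at least half of the sets $I\subseteq J\setminus\{j\}$. Then at most $25r$ indices are bad.*

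**Proof:** Suppose that $k\ge r$ indices are bad, and fix a witnessing point for each. Choose $I\subseteq J$ uniformly at random. Let $Y$ be the set of bad indices whose witness is mislabeled by $h_I$. Each bad index is outside $I$ with probability $1/2$, so $\mathbb E|Y|\ge k/4$.

By consistency, $Y$ is disjoint from $I$. Hence $\Pr[Y=Q]\le2^{-|Q|}$ for every set $Q$, and so the entropy of $Y$ is at least $\mathbb E|Y|$. On the other hand, $Y$ takes at most $(ek/r)^r$ values by Sauer's lemma. Therefore
$$\frac{k}{4r}\le\log_2\frac{ek}{r},$$
which fails for $k/r\ge25$. ∎

Now fix a class of classifiers and $m$ cases. Let $\mathcal R$ be the set of tuples $\rho=(\rho_1,\dots,\rho_m)$ of runs that the class produces on them. For every $I\subseteq[m]$ and every realizable tuple $\rho_I$ of runs on $I$, fix a classifier $\alpha(\rho_I)$, with its rules or scores, that produces $\rho_I$. This choice depends only on $I$ and $\rho_I$.

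For $j\in J\subseteq[m]$, the *committee* for $(\rho,J,j)$ is the family of classifiers $\alpha(\rho_I)$ indexed by $I\subseteq J\setminus\{j\}$. It is determined by the runs on $J\setminus\{j\}$.

**Lemma 13** *Let $K\ge1$. Suppose that for every $(\rho,J,j)$ we can* flag *a set of actions so that:*

*(i) a fixed procedure recovers $\rho_j$ from case $j$, the committee, and the list of flagged actions, each given with the step at which $\rho_j$ takes it or with the word "never";*

*(ii) for every $\rho$ and $J$, the number of flags summed over $j\in J$ is at most $K$.*

*Then $|\mathcal R|\ge2^m$ implies $m=O(K\log^2N)$.*

**Proof:** Write $m=\kappa K$. We may assume $\kappa\ge1$. For an ordering $\pi$ of the cases, put $J_t=\{\pi(1),\dots,\pi(t)\}$. Encode $\rho$ by the flags of $(\rho,J_t,\pi(t))$ for $t=1,\dots,m$, writing each flag as a triple (case, action, step or "never"). There are at most $mN^2$ possible triples. For fixed $\pi$, condition (i) recovers the runs one after another, so the encoding is injective.

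Let $\pi$ be uniformly random. Given $J_t$, the index $\pi(t)$ is uniform in $J_t$. By (ii), the expected number of triples for a given $\rho$ is at most
$$\sum_{t=1}^m\min\{N,K/t\}\le\int_0^m\min\{N,K/t\}\,dt=K(1+\ln(\kappa N)).$$
Let $\Lambda$ be twice the right side. By Markov's inequality and averaging, some $\pi$ encodes at least half of $\mathcal R$ with at most $\Lambda$ triples each.

For $0<\eta\le1$, a set of size $S$ has at most $(1+\eta)^S\eta^{-\Lambda}$ subsets of size at most $\Lambda$. Taking $S=mN^2$ and $\eta=1/(\kappa N^2)$ gives
$$2^m\le|\mathcal R|\le2e^K(\kappa N^2)^\Lambda .$$
Thus $\kappa\ln2\le2+2(1+\ln(\kappa N))\ln(\kappa N^2)$, which forces $\kappa=O(\log^2N)$. ∎

**Proof of Theorem 6:** Fix $\rho$, $J$ and an action $g$ other than the default. Let $B_j$ consist of the states of $\rho_j$ at which $g$ is available and the action taken does not precede $g$. Label such a state $1$ if $g$ is taken there, and $0$ otherwise. In any priority classifier that produces $\rho_j$, the rule for $g$ is consistent with $B_j$.

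Apply Lemma 12, with $h_I$ the rule for $g$ in $\alpha(\rho_I)$. Flag $g$ for $(\rho,J,j)$ when $j$ is bad. Summing over $g$ gives condition (ii) of Lemma 13 with $K=25Nd$.

For condition (i), suppose that $\rho_j$ has been recovered up to some state. Go through the available actions in order. Accept a flagged action if its recorded step is the present one. Accept an unflagged action if its rule is true in a strict majority of the committee. Each decision up to and including the true action is correct, so the first action accepted is the true one. The case then supplies the next state. Lemma 13 completes the proof. ∎

**Proof of Theorem 7:** Choose $a$ with $n/8<2^a\le n/4$. Let $B=2^L$ be the largest power of two with $8B^3\le k$. For large $n$ we have $1\le L\le a$ and $L=\Theta(\log k)$. Let $D\le2^a$ be a power of two, to be chosen later. We identify bit strings with integers, number bit positions from $0$, and write $\oplus$ for bitwise exclusive-or.

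*The stored data.* For each $j\in[D]$, each $0\le l<L$, and each edge $\{g,g\oplus2^l\}$ of the cube $\{0,1\}^a$, choose an arbitrary digit
$$\gamma_j(g,l)=\gamma_j(g\oplus2^l,l)\in\{0,\dots,B-1\}.$$
These digits contain $D\,2^{a-1}L^2$ independent bits. Put
$$\theta_{g,j}=\sum_{l<L}\gamma_j(g,l)B^{-l-1}\in[0,1).$$

*The classifier.* A run will have rounds $w=0,\dots,B-2$. Let $\ell(w)<L$ be the position of the lowest zero bit of $w$. The index $i$ ranges over $0,\dots,B-1$. We list the attributes in priority order, with their rules.

1. *Inputs*, whose values spell some $y\in\{0,1\}^a$ and some $j\in[D]$ in binary. Their rules are always true.

2. *Selectors* $\mathrm{Sel}_{j'}$ for $j'\in[D]$. The rule is true when the inputs spell $j'$.

3. *Cells* $\mathrm{Cell}_g$ for $g\in\{0,1\}^a$. The rule is
$$\Phi>(g\oplus y)+\sum_{j'}\theta_{g,j'}\,z(\mathrm{Sel}_{j'}),\tag{1}$$
where $\Phi$ is the total weight of the sweep attributes (item 5) tested so far.

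4. *Stamps* $\mathrm{Stamp}_{w,i}$, in *decreasing* lexicographic order of $(w,i)$. The rule is
$$z(\mathrm{Tick}_{w,i})+\#\{\text{tested cells}\}-\#\{\text{tested stamps}\}>3/2 .$$

5. *Sweep attributes*, in increasing order of $w$. Those of round $w$ form three consecutive groups.
   - $\mathrm{In}_{w,l,i}$, for $l<\ell(w)$, has weight $iB^{-l-1}$. Its rule is true when $\mathrm{Stamp}_{w-2^l,i}$ has been tested.
   - $\mathrm{Tick}_{w,i}$, in increasing order of $i$, has weight $B^{-\ell(w)-1}$. Its rule is always true.
   - $\mathrm{Out}_{w,l,i}$, for $l<\ell(w)$, has weight $(B-1-i)B^{-l-1}$ and the same rule as $\mathrm{In}_{w,l,i}$.

The rule for $T$ is true when some tested stamp has value $1$. The rules for $F$ and for all remaining attributes are false.

For fixed $g$, the integer $g\oplus y$ is affine in the bits of $y$, which are read from the features $o(\cdot)$. So every rule is a linear threshold. Items 4 and 5 contain at most $(2+2L)B^2\le2B^3$ attributes. The total is at most $2a+n/2+k/4<n$, which leaves $x_n$ unused.

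*The run.* Ignore the rule for $T$ for the moment. The classifier first tests the inputs and $\mathrm{Sel}_j$. We claim that round $w$ then raises $\Phi$ from $w$ to $w+1$, and that apart from its own sweep attributes it tests exactly
$$\mathrm{Cell}_{y\oplus w}\quad\text{and}\quad\mathrm{Stamp}_{w,\;\gamma_j(y\oplus w,\,\ell(w))}.$$

Assume this for the earlier rounds, and write $g=y\oplus w$ and $\ell=\ell(w)$. Equally many cells and stamps have been tested, so all stamp rules are false. Any untested sweep attribute of an earlier round still has a false rule, because that rule refers to a stamp of a yet earlier round.

For $l<\ell$, the number $w'=w-2^l=w\oplus2^l$ satisfies $\ell(w')=l$ and $y\oplus w'=g\oplus2^l$. The stamp of round $w'$ therefore records $\gamma_j(g\oplus2^l,l)=\gamma_j(g,l)$. It follows that the In attributes of round $w$ add
$$\lambda=\sum_{l<\ell}\gamma_j(g,l)B^{-l-1}\le\theta_{g,j}$$
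to $\Phi$. This does not trigger any untested cell.

After $\mathrm{Tick}_{w,i}$ we have $\Phi=w+\lambda+(i+1)B^{-\ell-1}$. Since
$$\gamma_j(g,\ell)\le B^{\ell+1}(\theta_{g,j}-\lambda)<\gamma_j(g,\ell)+1,$$
rule (1) for $\mathrm{Cell}_g$ first becomes true at $i=\gamma_j(g,\ell)$. That cell is tested at once. The stamps with true rules are now those whose ticks have been tested, and the first of these in priority order is $\mathrm{Stamp}_{w,i}$. Testing it makes all stamp rules false again.

The remaining ticks and the Out attributes with true rules follow. The total increase of $\Phi$ in the round is
$$\sum_{l<\ell}(B-1)B^{-l-1}+B\cdot B^{-\ell-1}=1 .$$
In particular $\Phi\le w+1$ throughout, so no cell $g'$ with $g'\oplus y>w$ is triggered. This proves the claim.

After the last round only the default action applies. The run makes at most $2a+1+B+2B^3\le k$ tests. Restoring the rule for $T$ merely stops the run, with answer $T$, as soon as a stamp of value $1$ is tested.

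*Shattering.* Consider bit $b$ of the digit $\gamma_j(g,l)$, taking one endpoint $g$ for each edge. Put $w=2^l-1$, so that $\ell(w)=l$. Form the instance whose inputs spell $j$ and $y=g\oplus w$, in which $\mathrm{Stamp}_{w,i}$ has bit $b$ of $i$ as its value for every $i$, and whose other attributes are $0$.

This instance does not depend on the stored data. By the claim, it is labeled $T$ exactly when the chosen bit is $1$. Hence $D\,2^{a-1}L^2=\Omega(nD\log^2k)$ instances are shattered. Taking $D=2^a$ proves (a).

*A single class of small VC dimension.* For (b), let $D$ be the largest power of two not exceeding $\min\{d-2,2^a\}$, so that $D=\Omega(d)$. Let $Z_g$ be the set of states in which exactly one selector has been tested and
$$(g\oplus y)<\Phi\le(g\oplus y)+1.$$
These sets are pairwise disjoint. Make the rule for $\mathrm{Cell}_g$ false outside $Z_g$. The runs above do not change, since they test that cell only at states in $Z_g$.

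Let $\mathcal E_g$ consist of these restricted rules, with the $\theta_{g,j}$ ranging over $[0,1]$. This class contains the empty rule. It consists of thresholds on each of $D$ parts of $Z_g$, so its VC dimension is at most $D$. A set shattered by $\bigcup_g\mathcal E_g$ lies within one $Z_g$ and is then shattered by $\mathcal E_g$. So the union also has VC dimension at most $D$.

The rules of the other actions do not depend on the data. Replace the rule of each such action $h$ by the condition that $h$ is the first available non-cell action whose original rule is true. This changes no decision. The new rules are true on pairwise disjoint sets, so they form a class of VC dimension at most $1$. Its union with $\bigcup_g\mathcal E_g$ is the required $\mathcal E$, of VC dimension at most $D+2\le d$. ∎

Theorem 9 uses the following code. Let $b$ be a positive integer, $a=16b+1$ and $q=2^a$. Let $U$ be the set of vectors $u=(u_0,\dots,u_{16b})$ with $u_0=1$ whose other coordinates consist of $5b$ ones, $b$ minus ones and $10b$ zeros. Write $\bar u\in\{0,1\}^a$ for $u$ modulo $2$. Let $\mathcal M$ be the set of monomials in $u_1,\dots,u_{16b}$ of total degree at most $4b$ and of degree at most $2$ in each variable.

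**Lemma 14** *We have $|\mathcal M|\le q$ and $|U|/|\mathcal M|=\Omega(q^{0.3})$. For any real numbers $(\theta_u)_{u\in U}$ there are linear combinations $G_y$ of the monomials in $\mathcal M$, one for each $y\in\{0,1\}^a$, such that*
$$G_y(u)-G_{y\oplus\bar u}(u)=(-1)^{u\cdot y}\,\theta_u\qquad\text{for all }u\in U\text{ and all }y.\tag{2}$$

**Proof:** For $u,v\in U$, at most $2b$ coordinates have $u_iv_i=-1$. Thus $1-2b\le u\cdot v\le6b+1$, with equality on the right only if $u=v$. Let $Q$ be the polynomial of degree $4b$ that vanishes at the $4b$ odd integers from $1-2b$ to $6b-1$ and has $Q(6b+1)=1/2$. Define
$$G_y(u)=\sum_{v\in U}\theta_v(-1)^{v\cdot y}\,Q(u\cdot v).$$
Since $u_0=1$ and $u_i^3=u_i$ on $U$, this agrees on $U$ with a combination of monomials in $\mathcal M$.

The left side of (2) equals
$$\sum_{v\in U}\theta_v(-1)^{v\cdot y}\big(1-(-1)^{u\cdot v}\big)\,Q(u\cdot v).$$
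The factor $1-(-1)^{u\cdot v}$ removes the terms with $u\cdot v$ even. The polynomial $Q$ removes all other terms except $v=u$. This proves (2).

To count the monomials, give one of degree $t$ the weight $4^{4b-t}\ge1$. This shows that
$$|\mathcal M|\le4^{4b}\left(1+\tfrac14+\tfrac1{16}\right)^{16b}\le2^{14.28b}\le q.$$
The usual lower bound on a multinomial coefficient gives
$$|U|\ge(16b+1)^{-3}\left(\frac{16^{16}}{10^{10}\,5^5}\right)^b\ge(16b+1)^{-3}\,2^{19.17b}.$$
The ratio is therefore $\Omega(2^{4.8b})=\Omega(q^{0.3})$. ∎

**Proof of Theorem 9:** Take the largest $b$ with $6q\le n$, so that $q=\Theta(n)$. Identify $y\in\{0,1\}^a$ with an integer in $\{0,\dots,q-1\}$, taking $y_0$ as its lowest bit.

*The stored data.* We use $C=\lfloor q/|\mathcal M|\rfloor$ copies of the code. For $p\in[C]$, $u\in U$ and $0\le i<q/2$, choose an arbitrary bit $\beta_{p,u,i}$. Put
$$\theta_{p,u}=\sum_{i<q/2}\beta_{p,u,i}\,2^{-i-1}+2^{-q/2-1}\in(0,1).$$
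The last term serves to prevent ties. Let $G_{p,y}$ be the polynomials that Lemma 14 gives for copy $p$.

*The instances.* There is one instance for each triple $(p,u,i)$. Its *input* attributes hold the $a$ bits of $\bar u$ and, for each $(p',\mu)\in[C]\times\mathcal M$, two further bits. The difference of these two bits is $\mu(u)\in\{0,\pm1\}$ if $p'=p$, and is $0$ otherwise. So for each $y$ there is one affine function $\Gamma_y$ of the state that equals $G_{p,y}(u)$ on every instance $(p,u,i)$, once the inputs have been tested.

There are also attributes $\mathrm{Left}_y$, $\mathrm{Right}_y$ and $\mathrm{Rec}_y$ for $0\le y<q$. We call the last ones *recorders*. The recorders $\mathrm{Rec}_{2i}$ and $\mathrm{Rec}_{2i+1}$ have value $1$, and all other non-input attributes have value $0$. At most $a+5q<n$ attributes are used, so we may leave $x_n$ unused. The instances do not depend on the stored data.

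*The scores.* Let $R=\sum_yz(\mathrm{Right}_y)$, and let
$$\omega_y=2^{-\lfloor y/2\rfloor-1}+\sum_{y'<y}2^{-\lfloor y'/2\rfloor-1}\,z(\mathrm{Rec}_{y'})\in(0,2).$$
Choose $\eta>0$ with $\eta\,(2+\max_{p,y,u}|G_{p,y}(u)|)<1/2$. Assign the following affine scores.

| Action | Score |
|---|---|
| $\mathrm{Left}_y$ | $q-y+\eta(\Gamma_y-\omega_y)$ |
| $\mathrm{Right}_y$ | $q-(y\oplus\bar u)+\eta\,\Gamma_y$ |
| $\mathrm{Rec}_y$ | $(2q+2)\big[(q+1)(z(\mathrm{Left}_y)-1)+y-R+\tfrac12\big]$ |
| $T$ | $(2q+2)\big[\sum_yo(\mathrm{Rec}_y)-\tfrac12\big]$ |
| $F$ | $0$ |
| unused attribute | $-1$ |

Each input gets a constant score larger than every value that the scores in the table can take. The inputs are therefore tested first.

From then on, each term containing $\eta$ has absolute value below $1/2$, so all Left and Right scores lie in $(1/2,\,q+1/2)$. The score of $\mathrm{Rec}_y$ is at least $q+1$ if $\mathrm{Left}_y$ has been tested and $R\le y$, and is negative otherwise. The score of $T$ is negative until a recorder of value $1$ is tested, and at least $q+1$ afterwards.

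*The run.* Until it answers $T$, the classifier proceeds in rounds $y=0,\dots,q-1$. At the start of round $y$, the tested Left and Right attributes are exactly $\mathrm{Left}_{y'}$ and $\mathrm{Right}_{y'\oplus\bar u}$ for $y'<y$. Thus $R=y$, and every recorder has a negative score. The two highest available scores belong to $\mathrm{Left}_y$ and $\mathrm{Right}_{y\oplus\bar u}$. By (2), the first minus the second is
$$\eta\big((-1)^{u\cdot y}\theta_{p,u}-\omega_y\big).\tag{3}$$

This is nonzero, because $\omega_y$ is a multiple of $2^{-q/2}$ and $\theta_{p,u}$ is not. There are two possibilities.

- If (3) is positive, the classifier tests $\mathrm{Left}_y$. Then $\mathrm{Rec}_y$ is the only recorder with a positive score, and it is tested next. If its value is $1$, the classifier answers $T$. Otherwise it tests $\mathrm{Right}_{y\oplus\bar u}$.
- If (3) is negative, the classifier tests $\mathrm{Right}_{y\oplus\bar u}$ and then $\mathrm{Left}_y$. Since $R>y$ from then on, it never tests $\mathrm{Rec}_y$.

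Unless the run has ended, this establishes the description at the start of round $y+1$. If all rounds finish, the classifier answers $F$.

*Shattering.* Since $u_0=1$, exactly one $y\in\{2t,2t+1\}$ has $u\cdot y$ even. In the other round of this pair, (3) is negative. We show by induction on $t$ that, as long as the run continues, the pair tests one recorder if $\beta_{p,u,t}=1$ and none otherwise. In the round with $u\cdot y$ even, the induction hypothesis gives
$$\omega_y=\sum_{t'<t}\beta_{p,u,t'}\,2^{-t'-1}+2^{-t-1},$$
and $\theta_{p,u}$ exceeds this number exactly when $\beta_{p,u,t}=1$.

Instance $(p,u,i)$ is therefore labeled $T$ exactly when $\beta_{p,u,i}=1$. The number of shattered instances is
$$C\,|U|\,\frac q2\ \ge\ \frac{q^2\,|U|}{4\,|\mathcal M|}=\Omega(q^{2.3})=\Omega(n^{2.3}).$$
∎

**Proof of Theorem 10:** We verify the hypotheses of Lemma 13. Say that action $g$ *beats* action $h$ at a state if it has the larger score, or has an equal score and comes earlier.

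Fix $\rho$ and $J$. Call a pair of actions *doubtful for $j$* if, at some state of $\rho_j$, one of them is taken, the other is available, and the taken action beats the other in at most half of the committee. Choose a maximal matching $M_j$ in the graph of doubtful pairs, and flag its endpoints. By maximality, no two unflagged actions form a doubtful pair.

To recover a step of $\rho_j$, first check whether a flagged action is recorded for that step. If not, the true action is unflagged, and it beats every other available unflagged action in a strict majority of the committee. At most one available unflagged action has this property. This gives condition (i).

For condition (ii), fix a nonempty set $A$ of actions. Consider the points $(g,h,s)$, where $g,h\in A$, $g$ precedes $h$, and $s$ is a state. A classifier labels such a point according to whether $f_g(s)-f_h(s)\ge0$. These differences range over a vector space of dimension at most $|A|d$, which bounds the VC dimension of the labelings.

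Let $B_j$ contain the points for which $s$ occurs in $\rho_j$, one of $g,h$ is taken at $s$, and the other is available. Label the point $1$ if $g$ is the action taken, and $0$ otherwise. Every classifier that produces $\rho_j$ is consistent with $B_j$. If an edge of $M_j$ lies inside $A$, then $j$ is bad in the sense of Lemma 12. Hence this happens for at most $25|A|d$ indices $j$. The same bound holds trivially when $A$ is empty.

Now put each action in $A$ independently with probability $N^{-1/2}$. The edges of $M_j$ are disjoint, so they lie inside $A$ independently, each with probability $1/N$. Since $|M_j|\le N/2$, the probability that at least one does is
$$1-(1-1/N)^{|M_j|}\ \ge\ 1-e^{-|M_j|/N}\ \ge\ \frac{|M_j|}{2N}.$$
Taking expectations gives $\sum_{j\in J}|M_j|/(2N)\le25\sqrt N\,d$. The number of flags is thus
$$2\sum_{j\in J}|M_j|\le100\,N^{3/2}d.$$
Lemma 13, with $K=100N^{3/2}d$, completes the proof. ∎
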